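\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rk}{Remark}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ls}{\lambda_\star}

\begin{document}
\title{The All-Time Maximum of the Leading Generalized Eigenvalue and Sequential Detection in Colored Complex Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest root detector in colored complex Gaussian noise when it is consulted after every observation. The receiver has $m$ sensors and starts with one test sample and $p\geq m$ noise-only samples. It then acquires one sample of each kind per step, and raises an alarm once the leading generalized eigenvalue of the two scatter matrices exceeds a fixed threshold. We derive the exact distribution of the all-time supremum $\ls$ of this eigenvalue for arbitrary positive definite covariance matrices. In the absence of a signal, $\ls^2-1$ is distributed exactly as the largest root of a single \emph{real} $m\times m$ $F$-matrix with $m+1$ and $p$ degrees of freedom. The classical critical values of Roy's test for real data therefore calibrate unlimited monitoring of complex data. For a rank-one Gaussian signal, the receiver operating characteristic (ROC) is given by a determinant of size $\lfloor (p-m)/2\rfloor$, and detection becomes certain at a finite signal-to-noise ratio (SNR). We obtain the limiting ROC as $m\to\infty$ with $p-m$ fixed and SNR proportional to $m$. When $p/m\to\kappa\in(1,\infty)$, the ROC jumps from the chance line to certain detection at SNR $2/(\kappa-1)$.
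\end{abstract}

\begin{IEEEkeywords}
Colored noise, $F$-matrix, Jacobi orthogonal ensemble, Littlewood identity, receiver operating characteristic (ROC), Roy's largest root, sequential detection, Tracy--Widom distribution.
\end{IEEEkeywords}

\section{Introduction}

A receiver that does not know its noise covariance can still detect a signal if it has a second, signal-free data set. The usual statistic is Roy's largest root, the leading generalized eigenvalue of the two sample covariance matrices \cite{Muirhead,NS}. For fixed sample sizes its distribution is well understood, both exactly \cite{Khatri,Chiani,Chamain} and in high dimensions \cite{NS,Johnstone}.

Dharmawansa, Atapattu, Evans and Sithamparanathan \cite{DAES} analyzed this detector when the number $n$ of test samples is below the dimension $m$. Their cumulative distribution function (c.d.f.) involves determinants whose size depends only on $p-m$, where $p$ is the number of noise-only samples. For fixed $n$, $p=m\to\infty$ and a signal-to-noise ratio (SNR) $\gamma$ with $\gamma/m\to c$, they showed that the detection and false alarm probabilities satisfy
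\begin{equation}\label{fixedroc}
P_D\to 1-\frac{1-P_F}{\left[1-\frac cn\ln(1-P_F)\right]^n}\leq 1-(1-P_F)^{c+1}.
\end{equation}

Since the statistic is usable from $n=1$ onward, a receiver need not choose $n$ in advance. It can update both matrices as data arrive and stop at the first threshold crossing. Fixed-sample distributions do not calibrate this procedure. The relevant quantity is the supremum of an infinite sequence of dependent largest roots, the first $m-1$ of which come from singular $F$-matrices. What is its law?

We answer this question for complex Gaussian data when the two data sets grow at the same rate. Let $\ls$ denote the supremum, defined in (\ref{sup}) below. Theorem \ref{thmcdf} gives its c.d.f. for every $p\geq m$ and every pair of positive definite covariances. Under the null hypothesis, Theorem \ref{thmreal} identifies this law as
\begin{equation}\label{headline}
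\ls^2-1\;\overset{d}{=}\;\lambda_{\max}\big(\widetilde{\bB}^{-1}\widetilde{\bA}\big),
\end{equation}
where $\widetilde{\bA}\sim\mathcal{W}_m(m+1,\bI_m)$ and $\widetilde{\bB}\sim\mathcal{W}_m(p,\bI_m)$ are independent \emph{real} Wishart matrices. Thus infinitely many looks at complex data are calibrated by one look at real data.

The closest earlier results concern Brownian motion. Johansson \cite{Johansson} found that the supremum of the Airy process minus a parabola has the real Tracy--Widom law, up to scale. Nguyen and Remenik \cite{NR} proved a finite dimensional version. In the form given by FitzGerald and Warren \cite{FW}, it states that an $m\times m$ Hermitian Brownian motion $\mathbf{M}(t)$ satisfies
\begin{equation}\label{NRid}
4\sup_{t\geq0}\lambda_{\max}\big(\mathbf{M}(t)-t\bI_m\big)\overset{d}{=}\lambda_{\max}\big(\widetilde{\bA}\big).
\end{equation}
Unequal drifts are treated in \cite{FW,LNR}, and the supremum of a non-colliding random walk is expressed as a last passage time in \cite{FitzGerald}; see also \cite{BFPSW,Rahman}. Identity (\ref{headline}) replaces the Laguerre ensemble in (\ref{NRid}) by a Jacobi ensemble with a free parameter $p$, and it holds for the sample statistic itself, with no diffusion approximation. Formally, (\ref{NRid}) is its limit as $p\to\infty$. To our knowledge, the law of the supremum of a sequence of $F$-matrix roots has not appeared in the literature under either hypothesis.

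The proof treats the absence of an alarm as the survival of a Hermitian random walk in the positive definite cone. Walks with positive rank-one Gaussian increments have a determinantal structure \cite{FR,DW}, and we rely on it. Here the increments have both signs and the walk is killed on leaving the cone. The structure survives the killing, and a reflection that exchanges signal and noise then evaluates the survival probability.

For a rank-one Gaussian signal we obtain the exact receiver operating characteristic (ROC). When $p=m\to\infty$ and $\gamma/m\to c$, the counterpart of (\ref{fixedroc}) is
\begin{equation}\label{seqroc}
P_D\to1-(1-P_F)(1-ct)_+\,e^{-ct^2},\qquad t=\sqrt{1-2\ln(1-P_F)}-1 .
\end{equation}
In contrast to (\ref{fixedroc}), this profile reaches one at a finite value of $c$. When $p/m\to\kappa\in(1,\infty)$, we prove a sharp transition at $\gamma=2/(\kappa-1)$ and find the limiting ROC in a window of width $m^{-1/3}$ below the transition.

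Section II defines the sequential detector. Section III gives the c.d.f. of $\ls$ and the identity (\ref{headline}). Section IV analyzes the ROC, and Section V concludes. The longer proofs are in the appendices.

\emph{Notation}: We write $(\cdot)^\dagger$ for the conjugate transpose, $\etr(\cdot)$ for the exponential of the trace, $(y)_+$ for $\max(y,0)$, and $\overset{d}{=}$ for equality in law. The relation $\bH>0$ means that $\bH$ is Hermitian positive definite. Real and complex Wishart laws are denoted by $\mathcal{W}_m$ and $\mathcal{CW}_m$. Determinants are $m\times m$, with row index $i$ and column index $j$, unless marked otherwise. The Vandermonde determinant is $\Delta(\mathbf{z})=\det[z_i^{j-1}]$. For a partition $\mu=(\mu_1\geq\dots\geq\mu_m\geq0)$, the Schur polynomial is $\mathsf{s}_\mu(\mathbf{z})=\det[z_i^{\mu_{m+1-j}+j-1}]/\Delta(\mathbf{z})$. Such ratios are extended by continuity to coinciding arguments.

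\section{Problem Formulation}

The test samples are
\begin{equation}\label{model}
\mathbf{x}_k=\sqrt{\rho}\,\mathbf{h}s_k+\mathbf{v}_k\in\mathbb{C}^m,\qquad k=1,2,\ldots,
\end{equation}
where $\mathbf{h}\neq\mathbf{0}$ is fixed and unknown, $s_k\sim\mathcal{CN}(0,1)$, and $\mathbf{v}_k\sim\mathcal{CN}_m(\mathbf{0},\bS_n)$ with $\bS_n>0$ unknown. The receiver also observes noise-only samples $\mathbf{n}_\ell\sim\mathcal{CN}_m(\mathbf{0},\bS_n)$, $\ell\geq1$. All of $s_k,\mathbf{v}_k,\mathbf{n}_\ell$ are independent. We test $\mathcal{H}_0:\rho=0$ against $\mathcal{H}_1:\rho>0$.

Let $\bS_s$ be the covariance of $\mathbf{x}_k$, and let $\sigma_1\geq\dots\geq\sigma_m>0$ be the eigenvalues of $\bS_n^{-1}\bS_s$. Under (\ref{model}),
\[
\sigma_1=1+\gamma,\qquad \sigma_2=\dots=\sigma_m=1,\qquad \gamma=\rho\,\mathbf{h}^\dagger\bS_n^{-1}\mathbf{h}.
\]
In Section III we allow independent $\mathbf{x}_k\sim\mathcal{CN}_m(\mathbf{0},\bS_s)$ with any $\bS_s>0$.

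Define the scatter matrices
\[
\bA_n=\sum_{k=1}^n\mathbf{x}_k\mathbf{x}_k^\dagger,\qquad \bB_N=\sum_{\ell=1}^N\mathbf{n}_\ell\mathbf{n}_\ell^\dagger .
\]
Fix $p\geq m$ and put $\alpha=p-m$. At its $n$th look the receiver holds $n$ test samples and $p+n-1$ noise-only samples. The running statistic and its supremum are
\begin{equation}\label{sup}
\lambda(n)=\lambda_{\max}\big(\bB_{p+n-1}^{-1}\bA_n\big),\qquad \ls=\sup_{n\geq1}\lambda(n).
\end{equation}
The strong law of large numbers gives $\lambda(n)\to\sigma_1$, so $\sigma_1\leq\ls<\infty$ almost surely.

The detector stops and declares a signal at the first $n$ with $\lambda(n)>x$. For the leading generalized eigenvalue of the normalized sample covariances, this is the decreasing boundary $x\,(1+(p-1)/n)$. The test is open-ended in the sense of \cite{Robbins}: if there is no crossing, observation continues indefinitely. Hence
\[
P_F=\Pr(\ls>x\mid\mathcal{H}_0),\qquad P_D=\Pr(\ls>x\mid\mathcal{H}_1).
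\]
Applying one invertible matrix to all samples changes no $\lambda(n)$. The law of $\ls$ therefore depends on the covariances only through $\sigma_1,\ldots,\sigma_m$.

\section{C.D.F. of the All-Time Maximum}

\subsection{Preliminaries}

For a function $E$ analytic near the closed unit disc, let $d_k$ be the coefficient of $z^k$ in the Laurent expansion of $E(z)E(1/z)$ on $|z|=1$. Define
\begin{equation}\label{Ddef}
\begin{aligned}
D_{2l}[E]&=\det\left[d_{i-j}+d_{i+j-1}\right]_{i,j=1,\ldots,l},\\
D_{2l+1}[E]&=E(1)\det\left[d_{i-j}-d_{i+j}\right]_{i,j=1,\ldots,l},
\end{aligned}
\end{equation}
where an empty determinant equals one. The next theorem collects the bounded Littlewood identities. The first is in Macdonald \cite[Sec. I.5, Ex. 16]{Macdonald}. The second is due to Gordon and to Bender and Knuth; see \cite[Sec. 7]{Stembridge}.

\begin{thm}\label{thmlittle}
For every integer $K\geq0$,
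\begin{equation}\label{mac}
\frac{\det\big[z_i^{j-1}-z_i^{K+2m-j}\big]}{\Delta(\mathbf{z})}
=\prod_{i}(1-z_i)\prod_{i<j}(1-z_iz_j)\sum_{\mu_1\leq K}\mathsf{s}_\mu(\mathbf{z}),
\end{equation}
and
\begin{equation}\label{gordon}
\sum_{\mu_1\leq K}\mathsf{s}_\mu(\mathbf{z})=D_K[E],\qquad E(z)=\prod_i(1+z_iz).
\end{equation}
If all $z_i\in(0,1)$, then (\ref{mac}) tends to one as $K\to\infty$.
\end{thm}

We also need the law of a rank-one Gaussian update \cite{FR,DW}.

\begin{thm}\label{thmrankone}
Let $\bH$ be Hermitian with eigenvalues $h_1<\dots<h_m$, put $h_{m+1}=\infty$, and let $\bz\sim\mathcal{CN}_m(\mathbf{0},\bI_m)$. The ordered eigenvalues $h_i'$ of $\bH+\bz\bz^\dagger$ have the density
\[
\frac{\Delta(\mathbf{h}')}{\Delta(\mathbf{h})}\prod_{i=1}^m e^{-(h_i'-h_i)}\,\mathbf{1}\{h_i<h_i'<h_{i+1}\}.
\]
\end{thm}

\subsection{Exact Finite Dimensional C.D.F.}

\begin{thm}\label{thmcdf}
Let $p\geq m\geq1$ and $\bS_s,\bS_n>0$. If $x\leq\sigma_1$, then $\Pr(\ls\leq x)=0$. If $x>\sigma_1$, then
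\begin{equation}\label{cdf}
\Pr(\ls\leq x)=\frac{\det\big[a_i^{j-1}-a_i^{p+m-j}\big]}{\Delta(\mathbf{a})},\qquad a_i=\frac{\sigma_i}{x}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{appcdf}.
\end{IEEEproof}

For $m=1$ this is the gambler's ruin formula $1-(\sigma_1/x)^p$. For general $m$ it is the left side of (\ref{mac}) with $K=\alpha$, an expression that also occurs in symmetrized last passage percolation \cite{BR}. It has two other useful forms, one for small $\alpha$ and one for large $\alpha$.

\begin{cor}\label{corforms}
For $x>\sigma_1$,
\begin{equation}\label{small}
\Pr(\ls\leq x)=\prod_i(1-a_i)\prod_{i<j}(1-a_ia_j)\;D_\alpha\Big[\prod_i(1+a_iz)\Big].
\end{equation}
Moreover, if $\beta_k$ is the coefficient of $z^k$ in the Taylor series of $\beta(z)=\prod_i\frac{z-a_i}{1-a_iz}$, then
\begin{equation}\label{hankel}
\Pr(\ls\leq x)=\det\left[\delta_{kl}-\beta_{p+1+k+l}\right]_{k,l\geq0},
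\end{equation}
where the right side is a Fredholm determinant.
\end{cor}
\begin{IEEEproof}
Theorems \ref{thmlittle} and \ref{thmcdf} give (\ref{small}). For (\ref{hankel}), see Appendix \ref{apphankel}.
\end{IEEEproof}

Under $\mathcal{H}_0$ all the $a_i$ coincide, and the law becomes a classical one.

\begin{thm}\label{thmreal}
Let $p\geq m\geq1$ and $\bS_s=\bS_n$. Let $\widetilde{\bA}\sim\mathcal{W}_m(m+1,\bI_m)$ and $\widetilde{\bB}\sim\mathcal{W}_m(p,\bI_m)$ be independent real Wishart matrices. Then
\[
\sup_{n\geq1}\lambda_{\max}\big(\bB_{p+n-1}^{-1}\bA_n\big)\;\overset{d}{=}\;\sqrt{1+\lambda_{\max}\big(\widetilde{\bB}^{-1}\widetilde{\bA}\big)} .
\]
With $b_i=\alpha+2i-1$, the common c.d.f. at $x\geq1$ is
\begin{equation}\label{nullcdf}
\frac{\det\big[b_i^{j-1}-(-b_i)^{j-1}x^{-b_i}\big]}{\Delta(\mathbf{b})}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{appreal}.
\end{IEEEproof}

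For example, when $m=p=2$, both (\ref{small}) and (\ref{nullcdf}) reduce to $(1-1/x)^3(1+1/x)$. In general, each $P_F\in(0,1)$ determines a unique threshold
\begin{equation}\label{threshold}
x_{\rm th}=(1-\vartheta)^{-1/2},
\end{equation}
where $\vartheta$ is the upper $P_F$-quantile of the largest eigenvalue of $(\widetilde{\bA}+\widetilde{\bB})^{-1}\widetilde{\bA}$. This is the usual critical value of Roy's test in real multivariate analysis of variance \cite{Muirhead,Chiani}.

\begin{rk}\label{rkratio}
Theorem \ref{thmcdf} extends to faster training. Replace $\bB_{p+n-1}$ in (\ref{sup}) by $\bB_{p+r(n-1)}$, with $r\geq1$ an integer. Suppose that the $\sigma_i$ are distinct and $x>\sigma_1/r$. Put $q_i=\sigma_i/(\sigma_i+x)$, and let $\tilde q_i$ be the solution in $(r/(r+1),1)$ of $\tilde q^{\,r}(1-\tilde q)=q_i^r(1-q_i)$. Then
\[
\Pr(\ls\leq x)=\frac{\det\big[q_i^{-\alpha-j}-\tilde q_i^{\,-\alpha-j}\big]}{\det\big[q_i^{-\alpha-j}\big]}.
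\]
The proof is at the end of Appendix \ref{appcdf}. All our other results concern $r=1$.
\end{rk}

\section{ROC of the Sequential Detector}

We return to the rank-one model (\ref{model}). Write $F(x;\gamma)=\Pr(\ls\leq x)$. By Theorem \ref{thmcdf} and (\ref{small}), for every $x>1$,
\begin{align}\label{spike}
F(x;\gamma)={}&\Big(1-\frac{1+\gamma}{x}\Big)_+\Big(1-\frac{1+\gamma}{x^2}\Big)^{m-1}\Big(1-\frac1x\Big)^{m-1}\Big(1-\frac1{x^2}\Big)^{(m-1)(m-2)/2}\nonumber\\
&\times D_\alpha\Big[\Big(1+\frac{(1+\gamma)z}{x}\Big)\Big(1+\frac zx\Big)^{m-1}\Big].
\end{align}
The ROC is $P_D=1-F(x_{\rm th};\gamma)$, with $x_{\rm th}$ given by (\ref{threshold}). The only determinant in (\ref{spike}) has size $\lfloor\alpha/2\rfloor$, so none is needed for $p=m$ or $p=m+1$.

\begin{cor}\label{corfinite}
Let $p\geq m$ and $P_F\in(0,1)$. Then $P_D=1$ if and only if $\gamma\geq x_{\rm th}-1$. If $p=m+1$, the entire ROC is
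\[
P_D=1-\big(1-(1+\gamma)^2\omega\big)_+\big(1-(1+\gamma)\omega\big)^{m-1}(1-\omega)^{m(m-1)/2},
\]
where $\omega=1-(1-P_F)^{2/(m(m+1))}$.
\end{cor}
\begin{IEEEproof}
The c.d.f. vanishes for $x\leq1+\gamma$. For $x>1+\gamma$ it equals the right side of (\ref{mac}) at $z_i=a_i\in(0,1)$, which is positive. When $\alpha=1$ we have $D_1[E]=E(1)$, so (\ref{small}) becomes $\prod_{i\leq j}(1-a_ia_j)$. Setting $\gamma=0$ gives $x_{\rm th}^{-2}=\omega$, and substitution gives the formula.
\end{IEEEproof}

We next let $m$ grow with $\alpha$ fixed, which includes the regime of (\ref{fixedroc}). Define
\begin{equation}\label{Phi}
\Phi_\alpha(t;c)=(1-ct)_+\,e^{-t-t^2/2-ct^2}\,D_\alpha\big[(1+ctz)e^{tz}\big].
\end{equation}
In terms of the modified Bessel functions $I_k$, the entries in (\ref{Ddef}) are now
\[
d_k=(1+c^2t^2)I_k(2t)+ct\,\big(I_{k-1}(2t)+I_{k+1}(2t)\big).
\]

\begin{cor}\label{corhard}
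Fix $\alpha\geq0$ and $P_F\in(0,1)$, and let $m\to\infty$ with $\gamma/m\to c\in[0,\infty)$. The equation $\Phi_\alpha(t;0)=1-P_F$ has a unique solution $t>0$, and
\[
m/x_{\rm th}\to t,\qquad P_D\to1-\Phi_\alpha(t;c).
\]
For $\alpha=0$ the limit is (\ref{seqroc}). For $\alpha=1$ it is
\[
1-(1-P_F)^{1+2c}\big(1+2c^2\ln(1-P_F)\big)_+ .
\]
\end{cor}
\begin{IEEEproof}
Put $x=m/t_m$ in (\ref{spike}), with $t_m\to t>0$. The first line tends to $(1-ct)_+e^{-ct^2-t-t^2/2}$. The argument of $D_\alpha$ tends to $(1+ctz)e^{tz}$ uniformly on $|z|=1$. Hence $F(m/t_m;\gamma)\to\Phi_\alpha(t;c)$.

As a limit of nonincreasing functions, $\Phi_\alpha(\cdot\,;0)$ is nonincreasing. It is analytic and equals one at $t=0$. It tends to zero as $t\to\infty$, since $D_\alpha[e^{tz}]$ grows at most exponentially. It is therefore strictly decreasing. This gives the uniqueness of $t$ and the convergence of $m/x_{\rm th}$, and hence that of $P_D$. The special cases follow from $\Phi_0(t;0)=e^{-t-t^2/2}$ and $\Phi_1(t;c)=(1-c^2t^2)_+e^{-(1+2c)t^2/2}$.
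\end{IEEEproof}

The null limit $e^{-t-t^2/2}$ is Edelman's law for the scaled least singular value of a real square Gaussian matrix \cite{Edelman}. More generally, Bornemann \cite{Bornemann} identified $\Phi_\alpha(t;0)$, in its role as a generating function for involutions, with a real hard edge probability. The agreement of (\ref{small}) with (\ref{nullcdf}) under $\mathcal{H}_0$ is a finite $m$ version of his identity.

For $c>0$ we have $(1-ct)_+e^{-ct^2}<e^{-c(t+t^2/2)}$. Thus (\ref{seqroc}) exceeds the upper bound in (\ref{fixedroc}), which holds for all fixed $n$. At $P_F=0.1$ and $c=10$, that bound is about $0.69$, whereas (\ref{seqroc}) equals one. The two detectors start from the same training set, but the sequential one keeps collecting noise-only samples, so this is not a comparison at equal sample size.

Finally, let $\alpha$ grow in proportion to $m$. For $w\in(0,\infty]$ and $0<\varepsilon<w$, set
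\[
\Ai_w(u)=\frac1{2\pi\ii}\int_{\varepsilon-\ii\infty}^{\varepsilon+\ii\infty}e^{z^3/3-uz}\,\frac{w+z}{w-z}\,\dd z,
\]
where the fraction is replaced by one if $w=\infty$. Let $G_w(u)=\det(I-\mathcal{K})$ be the Fredholm determinant on $(0,\infty)$ with kernel $\mathcal{K}(\xi,\eta)=\Ai_w(u+\xi+\eta)$. Since $\Ai_\infty$ is the Airy function, $G_\infty$ is the real Tracy--Widom c.d.f. $F_1$, by the formula of Ferrari and Spohn \cite{FS}. Deformations of this form were introduced by Liechty, Nguyen and Remenik \cite{LNR} for Brownian bridges with outliers.

\begin{thm}\label{thmsoft}
Let $m\to\infty$ with $p/m\to\kappa\in(1,\infty)$, let $\gamma\geq0$ depend on $m$, and fix $P_F\in(0,1)$. Put
\[
\tau=\left(\frac{p(p^2-m^2)}{4m^2}\right)^{1/3},\qquad w_m=\tau\ln\frac{p+m}{(p-m)(1+\gamma)} .
\]
If $w_m\to w\in(0,\infty]$, then for every real $u$,
\begin{equation}\label{soft}
\Pr\Big(\ls\leq1+\frac{2m}{\alpha-u\tau}\Big)\to G_w(u),
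\end{equation}
and $P_D\to1-G_w\big(F_1^{-1}(1-P_F)\big)$. If $w_m\to w\in[-\infty,0)$, then $P_D=1$ for all large $m$.

In particular, a fixed $\gamma<2/(\kappa-1)$ gives $P_D\to P_F$, while a fixed $\gamma>2/(\kappa-1)$ gives $P_D=1$ for all large $m$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{appsoft}.
\end{IEEEproof}

\section{Conclusion}

We have found the exact law of the all-time supremum of the complex largest root when test samples and noise-only samples arrive at equal rates. Under the null hypothesis its square minus one is a real largest root, so existing tables and algorithms give exact thresholds for unlimited monitoring. For a rank-one Gaussian signal the ROC is explicit, and detection is certain precisely when $1+\gamma$ reaches the threshold. As $m$ grows, this requires an SNR of order $m$ if $p-m$ is fixed, and an SNR tending to $2/(\kappa-1)$ if $p/m\to\kappa\in(1,\infty)$.

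These results concern whether an alarm is ever raised; we have not analyzed the detection delay. Our proof does not extend to real data. It also establishes (\ref{headline}) by computing both sides, and it would be interesting to construct the real matrices directly from the complex data stream.

\appendices

\section{Proof of the C.D.F. of the All-Time Maximum}\label{appcdf}

Assume first that the $\sigma_i$ are distinct and $x>\sigma_1$.

\emph{Step 1: A walk in the positive definite cone.} Put $q_i=a_i/(1+a_i)\in(0,1/2)$ and $\bQ=\diag(q_1,\ldots,q_m)$. Since $\sigma_i/q_i=x/(1-q_i)$, a common linear transformation of the data lets us assume that
\[
\mathbf{n}_\ell\sim\mathcal{CN}_m(\mathbf{0},\bQ^{-1}),\qquad \mathbf{y}_k=\mathbf{x}_k/\sqrt{x}\sim\mathcal{CN}_m\big(\mathbf{0},(\bI_m-\bQ)^{-1}\big).
\]
Define $\bH_0=\bB_p$ and, for $n\geq1$,
\[
\bH_n^-=\bH_{n-1}-\mathbf{y}_n\mathbf{y}_n^\dagger,\qquad \bH_n=\bH_n^-+\mathbf{n}_{p+n}\mathbf{n}_{p+n}^\dagger .
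\]
Then $\bH_n^-=\bB_{p+n-1}-\bA_n/x$. This matrix has a density, so it is almost surely nonsingular. With $\mathcal{E}_n=\{\bH_1^->0,\ldots,\bH_n^->0\}$, it follows that
\[
\Pr(\ls\leq x)=\lim_{n\to\infty}\Pr(\mathcal{E}_n).
\]

\emph{Step 2: Measures preserved by the killed walk.} Let $\mathbf{f}=(f_1,\ldots,f_m)$ be polynomials in one variable. For a Hermitian matrix $\bH$ with eigenvalues $h_i$, write $[\mathbf{f}](\bH)=\det[f_j(h_i)]/\Delta(\mathbf{h})$. Define the finite signed measure
\[
M_{\mathbf{f}}(\dd\bH)=[\mathbf{f}](\bH)\etr(-\bQ\bH)\,\mathbf{1}\{\bH>0\}\,\dd\bH .
\]
For a polynomial $f$, put
\[
\mathcal{I}f(h)=\int_0^hf(t)\,\dd t,\quad \mathcal{T}f(h)=\int_0^\infty f(h+t)e^{-t}\,\dd t,\quad \widehat f(q)=\int_0^\infty f(h)e^{-qh}\,\dd h .
\]
The operators $\mathcal{I}$ and $\mathcal{T}$ preserve polynomials, and they act on $\mathbf{f}$ componentwise. By Fubini's theorem, for $q>0$ (with $q\neq1$ in the second formula),
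\begin{equation}\label{scalar}
\widehat{\mathcal{I}f}(q)=\frac{\widehat f(q)}{q},\qquad \widehat{\mathcal{T}f}(q)=\frac{\widehat f(q)-\widehat f(1)}{1-q}.
\end{equation}

Let $\mathbf{Z}>0$ have eigenvalues $z_i$. Passing from $\bH$ to its eigenvalues and eigenvectors produces the Jacobian $\Delta(\mathbf{h})^2$. By the Harish-Chandra--Itzykson--Zuber formula \cite{IZ}, the average of $\etr(-\mathbf{Z}\bH)$ over the eigenvectors is a constant times $\det[e^{-z_ih_j}]/(\Delta(\mathbf{z})\Delta(\mathbf{h}))$. Andr\'eief's identity then gives
\begin{equation}\label{laplace}
\int_{\bH>0}[\mathbf{f}](\bH)\etr(-\mathbf{Z}\bH)\,\dd\bH=C_m\frac{\det\big[\widehat f_j(z_i)\big]}{\Delta(\mathbf{z})},
\end{equation}
where $C_m\neq0$ depends only on $m$.

Adding an independent noise-only term $\mathbf{n}\mathbf{n}^\dagger$ multiplies the Laplace transform of $M_{\mathbf{f}}$ at $\mathbf{Z}$ by $\det\bQ/\det(\bQ+\mathbf{Z})$. Apply (\ref{laplace}) at $\bQ+\mathbf{Z}$ and use the first formula in (\ref{scalar}). By uniqueness of Laplace transforms, this step acts as
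\begin{equation}\label{up}
M_{\mathbf{f}}\longmapsto\det(\bQ)\,M_{\mathcal{I}\mathbf{f}}.
\end{equation}

Now subtract an independent term $\mathbf{y}\mathbf{y}^\dagger$ and restrict to the cone. If $\bH>0$, then $\bH+\mathbf{y}\mathbf{y}^\dagger>0$ as well. The resulting density at $\bH>0$ is therefore
\[
\etr(-\bQ\bH)\,\mathbb{E}\big\{[\mathbf{f}](\bH+\mathbf{y}\mathbf{y}^\dagger)e^{-\mathbf{y}^\dagger\bQ\mathbf{y}}\big\}
=\det(\bI_m-\bQ)\etr(-\bQ\bH)\,\mathbb{E}\big\{[\mathbf{f}](\bH+\bz\bz^\dagger)\big\},
\]
with $\bz\sim\mathcal{CN}_m(\mathbf{0},\bI_m)$. For $\bH$ with distinct eigenvalues, Theorem \ref{thmrankone} yields
\[
\mathbb{E}\big\{[\mathbf{f}](\bH+\bz\bz^\dagger)\big\}=\frac{e^{h_1+\dots+h_m}}{\Delta(\mathbf{h})}\det\left[\int_{h_i}^{h_{i+1}}f_j(t)e^{-t}\,\dd t\right].
\]
Adding to each row all the rows below it turns the entries into $e^{-h_i}\mathcal{T}f_j(h_i)$. The expectation thus equals $[\mathcal{T}\mathbf{f}](\bH)$, and this step acts as
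\begin{equation}\label{down}
M_{\mathbf{f}}\longmapsto\det(\bI_m-\bQ)\,M_{\mathcal{T}\mathbf{f}}.
\end{equation}

The density of $\bH_0\sim\mathcal{CW}_m(p,\bQ^{-1})$ is proportional to $(\det\bH)^\alpha\etr(-\bQ\bH)$. Its law is therefore $M_{\mathbf{f}}$ divided by its total mass, for
\[
f_j(h)=\frac{h^{\alpha+j-1}}{(\alpha+j-1)!},\qquad \widehat f_j(q)=q^{-\alpha-j}.
\]
Set $f_{j,n}=(\mathcal{I}\mathcal{T})^nf_j$ and $g_{j,n}(q)=\big(q(1-q)\big)^n\widehat{f_{j,n}}(q)$. Apply (\ref{down}) and (\ref{up}) alternately, $n$ times each, and compute total masses by (\ref{laplace}). This gives
\begin{equation}\label{finite}
\Pr(\mathcal{E}_n)=\frac{\det[g_{j,n}(q_i)]}{\det\big[q_i^{-\alpha-j}\big]}.
\end{equation}
The derivation of (\ref{finite}) is valid for any distinct $q_i\in(0,1)$.

\emph{Step 3: Reflection.} By (\ref{scalar}),
\begin{equation}\label{recursion}
g_{j,n+1}(q)=g_{j,n}(q)-\big(q(1-q)\big)^n\widehat{f_{j,n}}(1).
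\end{equation}
The last term is invariant under $q\mapsto1-q$. Hence, for all $n$,
\begin{equation}\label{conserved}
g_{j,n}(q)-g_{j,n}(1-q)=q^{-\alpha-j}-(1-q)^{-\alpha-j}.
\end{equation}
Let $q<1/2$. Use (\ref{finite}) in dimension one, with $\alpha+j$ initial noise-only samples and with $1-q$ in place of $\bQ$. It shows that $(1-q)^{\alpha+j}g_{j,n}(1-q)$ is the probability that a scalar walk survives $n$ steps. The mean increment of that walk is $1/(1-q)-1/q<0$. By the strong law, $g_{j,n}(1-q)\to0$. From (\ref{finite}) and (\ref{conserved}) we conclude that
\[
\Pr(\ls\leq x)=\frac{\det\big[q_i^{-\alpha-j}-(1-q_i)^{-\alpha-j}\big]}{\det\big[q_i^{-\alpha-j}\big]}.
\]

\emph{Step 4: Simplification.} Multiply row $i$ of both determinants by $q_i^{\alpha+1}$. The entries of the numerator become $(1+a_i^{-1})^{j-1}-a_i^{\alpha+1}(1+a_i)^{j-1}$, and those of the denominator become $(1+a_i^{-1})^{j-1}$. The unitriangular column operations that send $(1+z)^{j-1}$ to $z^{j-1}$ give
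\begin{equation}\label{laurent}
\Pr(\ls\leq x)=\frac{\det\big[a_i^{-(j-1)}-a_i^{\alpha+j}\big]}{\det\big[a_i^{-(j-1)}\big]}.
\end{equation}
In both determinants, multiply row $i$ by $a_i^{m-1}$ and reverse the order of the columns. This proves (\ref{cdf}). By (\ref{mac}), the expression tends to zero as $x\downarrow\sigma_1$, which settles the case $x\leq\sigma_1$.

\emph{Step 5: Repeated eigenvalues.} Realize the data with $\bS_n=\bI_m$ and $\bA_n=\mathbf{S}\bA_n^0\mathbf{S}$, where $\mathbf{S}=\diag(\sqrt{\sigma_i})$ and $\bA_n^0$ is formed from standard Gaussian vectors. In the operator norm,
\[
\sqrt{\ls}=\sup_n\big\|\bB_{p+n-1}^{-1/2}\,\mathbf{S}\,(\bA_n^0)^{1/2}\big\|.
\]
This is Lipschitz in $\mathbf{S}$, with the almost surely finite constant $\sup_n\|\bB_{p+n-1}^{-1}\|^{1/2}\|\bA_n^0\|^{1/2}$. The law of $\ls$ is therefore weakly continuous in $(\sigma_i)$. By (\ref{mac}), the claimed c.d.f., extended by zero for $x\leq\sigma_1$, is jointly continuous in $x$ and $(\sigma_i)$. Approximation by distinct eigenvalues proves the formula at every continuity point of the law, and right continuity gives it everywhere. \hfill$\blacksquare$

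\emph{Proof of Remark \ref{rkratio}.} Each use of (\ref{down}) is now followed by $r$ uses of (\ref{up}). Thus (\ref{finite}) and (\ref{recursion}) hold with $\mathcal{I}^r\mathcal{T}$ in place of $\mathcal{I}\mathcal{T}$ and $q^r(1-q)$ in place of $q(1-q)$. The condition $x>\sigma_1/r$ means that $q_i<r/(r+1)$. The conserved difference is $g_{j,n}(q_i)-g_{j,n}(\tilde q_i)$. The scalar walk with parameter $\tilde q_i$ has mean increment $r/\tilde q_i-1/(1-\tilde q_i)<0$, so $g_{j,n}(\tilde q_i)\to0$. The formula follows as in Step 3. \hfill$\blacksquare$

\section{Proof of the Fredholm Determinant Formula}\label{apphankel}

Take the $a_i$ distinct, and put $\chi(z)=\prod_k(z-a_k)$ and $\chi^*(z)=\prod_k(1-a_kz)$. The $j$th column of $[a_i^{j-1}]^{-1}$ holds the coefficients of the Lagrange polynomial $L_j(z)=\chi(z)/\big((z-a_j)\chi'(a_j)\big)$. Multiplying the numerator matrix of (\ref{cdf}) on the right by this inverse gives
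\[
\Pr(\ls\leq x)=\det\big[\delta_{ij}-a_i^{p+m-1}L_j(1/a_i)\big]
=\det\left[\delta_{ij}-\frac{a_i^p\chi^*(a_i)}{(1-a_ia_j)\chi'(a_j)}\right].
\]
A diagonal conjugation replaces $\chi'(a_j)$ by $\chi'(a_i)$. Expand $(1-a_ia_j)^{-1}=\sum_{k\geq0}a_i^ka_j^k$ and use $\det(I-XY)=\det(I-YX)$. We obtain a Fredholm determinant indexed by $k,l\geq0$, with kernel
\[
\sum_i\frac{a_i^{p+k+l}\chi^*(a_i)}{\chi'(a_i)}=\frac1{2\pi\ii}\oint_{|z|=1}\frac{z^{p+k+l}}{\beta(z)}\,\dd z=\beta_{p+1+k+l}.
\]
The last equality uses the substitution $z\mapsto1/z$ and $\beta(1/z)=1/\beta(z)$. The coefficients $\beta_k$ decay geometrically, locally uniformly in $\mathbf{a}\in(0,1)^m$. Both sides of (\ref{hankel}) are therefore continuous in $\mathbf{a}$, which covers repeated values. \hfill$\blacksquare$

\section{Proof of the Identity with the Real Largest Root}\label{appreal}

Fix $x>1$ and put $L=\ln x$. We show that both c.d.f.s equal (\ref{nullcdf}). The case $x=1$ follows by right continuity.

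\emph{The complex side.} In (\ref{laurent}), write $a_i=e^{-2v_i}$ and multiply row $i$ of both determinants by $e^{(\alpha+1)v_i}$. This gives
\[
\Pr(\ls\leq x)=\frac{\det\big[e^{b_jv_i}-e^{-b_jv_i}\big]}{\det\big[e^{b_jv_i}\big]}.
\]
The null case is the limit in which all $v_i\to L/2$. In this limit, row $i$ of each determinant is replaced by its $(i-1)$th derivative at $L/2$. The ratio becomes
\[
\frac{\det\big[b_j^{i-1}e^{b_jL/2}-(-b_j)^{i-1}e^{-b_jL/2}\big]}{\det\big[b_j^{i-1}e^{b_jL/2}\big]}.
\]
Dividing column $j$ by $e^{b_jL/2}$ and transposing gives (\ref{nullcdf}).

\emph{The real side.} Let $\tilde\lambda_1<\dots<\tilde\lambda_m$ be the eigenvalues of $\widetilde{\bB}^{-1}\widetilde{\bA}$. The variables $t_i=1/(1+\tilde\lambda_i)$ have density proportional to $|\Delta(\mathbf{t})|\prod_it_i^{(\alpha-1)/2}$ \cite[Sec. 3.3]{Muirhead}. No power of $1-t_i$ appears, because $\widetilde{\bA}$ has $m+1$ degrees of freedom. Put $t_i=e^{-2y_i}$. The density of $0<y_1<\dots<y_m$ is then a constant times $\det[e^{-b_iy_j}]$, a determinant of constant sign on this region. Hence
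\begin{equation}\label{realint}
\Pr\Big(\sqrt{1+\tilde\lambda_m}\leq x\Big)=\frac{\int_{0<y_1<\dots<y_m\leq L}\det[e^{-b_iy_j}]\,\dd\mathbf{y}}{\int_{0<y_1<\dots<y_m}\det[e^{-b_iy_j}]\,\dd\mathbf{y}}.
\end{equation}

We evaluate this by a second use of (\ref{mac}). Take $\epsilon=L/K$ and $z_i=e^{-\epsilon b_i}$. By Theorem \ref{thmlittle}, the right side of (\ref{mac}) is
\[
\frac{\sum_{\mu_1\leq K}\mathsf{s}_\mu(\mathbf{z})}{\sum_\mu\mathsf{s}_\mu(\mathbf{z})}
=\frac{\sum_{0\leq\ell_1<\dots<\ell_m\leq K+m-1}\det[e^{-b_i\epsilon\ell_j}]}{\sum_{0\leq\ell_1<\dots<\ell_m}\det[e^{-b_i\epsilon\ell_j}]}.
\]
After multiplication by $\epsilon^m$, these are Riemann sums for the integrals in (\ref{realint}). The integrand is bounded in absolute value by $m!\,e^{-\sum_jy_j}$, so the ratio converges to (\ref{realint}) as $K\to\infty$.

Column operations bring the left side of (\ref{mac}) to the form
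\[
\frac{\det\big[(z_i-1)^{j-1}-z_i^{K+2m-1}(z_i^{-1}-1)^{j-1}\big]}{\det\big[(z_i-1)^{j-1}\big]}.
\]
Divide column $j$ of both determinants by $(-\epsilon)^{j-1}$. As $K\to\infty$,
\[
\frac{z_i-1}{-\epsilon}\to b_i,\qquad \frac{z_i^{-1}-1}{-\epsilon}\to-b_i,\qquad z_i^{K+2m-1}\to x^{-b_i}.
\]
The limit is again (\ref{nullcdf}). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thmsoft}}\label{appsoft}

Let $u_m\to u$, and put $x=1+2m/(\alpha-u_m\tau)$, $a=1/x$ and $a_1=(1+\gamma)/x$. Note that $\tau^3/m$ has a finite positive limit and that $a\to(\kappa-1)/(\kappa+1)\in(0,1)$. Since $x-(p+m)/(p-m)=O(\tau/m)$,
\begin{equation}\label{wlimit}
-\tau\ln a_1=w_m+o(1).
\end{equation}

Suppose that $w_m\to w\in(0,\infty]$. Fix $\varepsilon\in(0,w)$ and put $R=e^{\varepsilon/\tau}$. With $\phi_a(z)=(z-a)/(1-az)$, the function in (\ref{hankel}) is $\beta=\phi_{a_1}\phi_a^{m-1}$. By (\ref{wlimit}), it is analytic on $|z|\leq R$ for large $m$. Cauchy's formula on $|z|=R$ gives, for integers $k\geq0$,
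\begin{equation}\label{cauchy}
\tau\beta_{p+1+k}=\frac1{2\pi\ii}\int_{\varepsilon-\ii\pi\tau}^{\varepsilon+\ii\pi\tau}\phi_{a_1}(e^{z/\tau})\,\phi_a(e^{z/\tau})^{m-1}\,e^{-(p+1+k)z/\tau}\,\dd z .
\end{equation}

\emph{Pointwise limit.} Put $\nu=(1+a)/(1-a)$. Our choice of $x$ gives $m\nu=p-u_m\tau$, and hence $m(\nu^3-\nu)/(4\tau^3)\to1$. For small $\zeta$, uniformly in large $m$,
\[
\ln\phi_a(e^\zeta)=2\artanh\big(\nu\tanh(\zeta/2)\big)=\nu\zeta+\frac{\nu^3-\nu}{12}\zeta^3+O(|\zeta|^5).
\]
Together with (\ref{wlimit}), this shows that for fixed $z$ with real part $\varepsilon$,
\begin{equation}\label{pointwise}
\phi_a(e^{z/\tau})^{m-1}e^{-(p+1)z/\tau}\to e^{z^3/3-uz},\qquad \phi_{a_1}(e^{z/\tau})\to\frac{w+z}{w-z}.
\end{equation}
When $w=\infty$ the second limit is one. Indeed, in that case $\tau(1-a_1)\to\infty$, and $\phi_{a_1}(v)-1=(1+a_1)(v-1)/(1-a_1v)$.

\emph{Domination.} For $|\theta|\leq\pi$,
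\begin{equation}\label{modulus}
|\phi_a(Re^{\ii\theta})|^2=1+\frac{(1-a^2)(R^2-1)}{(1-aR)^2+2aR(1-\cos\theta)}.
\end{equation}
Here $a$ stays in a compact subset of $(0,1)$, and $R^2-1\geq2\varepsilon/\tau$. Thus $|\phi_a(Re^{\ii\theta})|\leq\phi_a(R)e^{-c_1\theta^2/\tau}$, with $c_1>0$ independent of large $m$. Formula (\ref{modulus}) with $a_1$ in place of $a$ gives $|\phi_{a_1}(Re^{\ii\theta})|\leq\phi_{a_1}(R)$. By (\ref{pointwise}) at $z=\varepsilon$, both $\phi_{a_1}(R)$ and $\phi_a(R)^{m-1}R^{-p-1}$ are bounded. Since $m$ is of order $\tau^3$, the integrand of (\ref{cauchy}) at $z=\varepsilon+\ii y$ is at most $Ce^{-c_2y^2-\varepsilon k/\tau}$ in modulus, with $c_2>0$. Consequently
\[
|\tau\beta_{p+1+k}|\leq C'e^{-\varepsilon k/\tau},\qquad\text{and}\qquad \tau\beta_{p+1+k}\to\Ai_w(u+\xi)\quad\text{if }k/\tau\to\xi .
\]

\emph{The determinant.} The Fredholm series of (\ref{hankel}) coincides with that of the kernel $\tau\beta_{p+1+\lfloor\tau\xi\rfloor+\lfloor\tau\eta\rfloor}$ on $(0,\infty)$. This kernel converges pointwise to $\Ai_w(u+\xi+\eta)$ and is bounded by a constant times $e^{-\varepsilon(\xi+\eta)}$. Each term of the series therefore converges. By Hadamard's inequality, the $l$th term is bounded by $(C'')^ll^{l/2}/l!$, which is summable. Hence $F(x;\gamma)\to G_w(u)$, and in particular (\ref{soft}) holds.

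\emph{The ROC.} For $\gamma=0$ we have $w=\infty$, so the null limit is $F_1$, which is continuous and strictly increasing. If we write $x_{\rm th}=1+2m/(\alpha-u_m\tau)$, it follows that $u_m\to F_1^{-1}(1-P_F)$. The convergence just proved, applied along this sequence $u_m$, gives the limit of $P_D$. If $w<0$, then (\ref{wlimit}) gives $1+\gamma>x_{\rm th}$ for large $m$, and $P_D=1$ by Corollary \ref{corfinite}. Finally, a fixed $\gamma$ has $w=\infty$ if $\gamma<2/(\kappa-1)$, and $w=-\infty$ if $\gamma>2/(\kappa-1)$. \hfill$\blacksquare$

\end{document}
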